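# Elastic waveguides with prescribed dispersion curves and zero-group-velocity points of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical points of the dispersion curves of an elastic waveguide are called zero-group-velocity (ZGV) points. Efficient methods compute them for multi-layered plates and for bars of complex cross-section. We ask which curves and which ZGV points can occur in these two classes.

For traction-free plates with finitely many anisotropic layers of unrestricted contrast, we determine all locally uniform limits of the $m\ge3$ lowest dispersion surfaces. They are the continuous, even, ordered, nonnegative functions of which the first three vanish at the origin. Where the targets are smooth, positive and distinct, finitely many derivatives can be approximated as well, and matched exactly at finitely many wave vectors.

For bars of one given isotropic material with nonzero Poisson's ratio, the cross-section alone can give a curve of mirror-symmetric modes any smooth shape, to any accuracy, up to a small vertical scale about a prescribed frequency. This holds on every compact interval of positive wavenumbers that avoids two exceptional values, and it fails when Poisson's ratio is zero. In both classes, a single curve can therefore carry any finite number of ZGV points of prescribed orders.

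## 1 Introduction

After discretization, guided waves in an elastic structure of constant cross-section satisfy a quadratic eigenvalue problem
$$W(k,\omega)u:=\big((\mathrm ik)^2L_2+\mathrm ikL_1+L_0+\omega^2M\big)u=0. \tag{1}$$
Its real solutions form the dispersion curves $\omega(k)$. Points with $k\neq0$ and $\omega'(k)=0$ are *zero-group-velocity (ZGV) points*. They produce the local resonances used in nondestructive testing.

Numerical methods for ZGV points were developed in [13]. Plestenjak, Kiefer and Gravenkamp [17] made them applicable to plates with many layers and to bars of arbitrary cross-section. Their local iteration converges quadratically when the wavenumber is a double eigenvalue of (1), and they mention higher multiplicities only as a possibility. This raises the question of what elasticity allows in these two classes. Is the multiplicity bounded? Is the number of ZGV points on one curve bounded, at least on the lowest curve? Which dispersion curves can be obtained by design?

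Earlier work on uniform elastic waveguides mostly concerns particular structures. Kausel [12] found ZGV points of layered media to be few in number. Several ZGV points on one curve occur in anisotropic plates [13] and fluid-filled pipes [5]. Shuvalov [18] surveys what can and cannot happen in a homogeneous anisotropic plate.

Design has been studied mainly for periodic structures. Examples include roton-like acoustic branches [2], stationary points of higher order [6, 8], and the numerical shaping of acoustic branches [7]. Closest to our aim, Kazemi et al. [9] obtain arbitrary admissible curves with one or two bands in discrete mass–spring chains with nonlocal springs. For axially uniform optical waveguides, anomalous curves are produced by mode repulsion in [10]. We know of no realization theorem for uniform waveguides governed by classical elasticity.

In this paper, we prove such a theorem for each class. For layered plates of unrestricted anisotropy and contrast, the lowest dispersion surfaces are, up to arbitrarily small errors, subject only to the obvious constraints. For bars of a single isotropic material with nonzero Poisson's ratio, a curve of mirror-symmetric modes can approximate any shape, at small amplitude and away from two wavenumbers. Both are existence results. We do not bound the number of layers or the contrast in moduli or dimensions.

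Some general ideas come from elsewhere. The use of extreme contrast to reach a large class of responses is in the spirit of Camar-Eddine and Seppecher [1]. The topological passage from approximate to exact spectral data follows Colin de Verdière [4]. Generating polynomials in a parameter by composing elementary operations is familiar from ensemble control [15].

Section 2 describes the models and states the results. Section 3 collects two tools. Sections 4 and 5 treat plates and bars. We discuss generalizations and conclude in Sections 6 and 7. The appendix justifies a thin-bar limit.

## 2 Waveguide models and main results

A *laminate* is a plate $0<y<\ell$ made of finitely many perfectly bonded homogeneous layers. Each layer has a positive density and a real, positive definite stiffness tensor with the usual symmetries. The wave vector $k\in\mathbb R^2$ lies in the $xz$-plane.

A *bar* is a homogeneous isotropic body $\mathbb R\times\Gamma$, where $\Gamma$ is a bounded Lipschitz domain in the $yz$-plane. Here $k\in\mathbb R$ is the wavenumber along $x$. We denote Poisson's ratio by $\nu\in(-1,\tfrac12)$, the shear and longitudinal speeds by $c_{\rm t}$ and $c_{\rm l}$, and the bar speed by $c_{\rm b}=c_{\rm t}\sqrt{2(1+\nu)}$.

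All boundaries are traction-free. Let $\boldsymbol\epsilon_k(u)$ be the strain amplitude of the wave with displacement amplitude $u$. The quotient
$$\frac{a_k(u)}{\|u\|^2},\qquad a_k(u)=\int\overline{\boldsymbol\epsilon_k(u)}:\mathbf c:\boldsymbol\epsilon_k(u),\qquad \|u\|^2=\int\rho|u|^2,$$
on the space $H^1$ of the cross-section has eigenvalues $0\le\lambda_1(k)\le\lambda_2(k)\le\cdots$. We put $\omega_j=\sqrt{\lambda_j}$. These functions are continuous and even, and they are analytic where they are simple and positive. For a laminate, the rigid translations give $\omega_3(0)=0$.

If $\Gamma$ is invariant under $z\mapsto-z$, the *symmetric modes*, with $u_x,u_y$ even and $u_z$ odd in $z$, decouple from the others. We denote their frequencies by $\omega^{\rm s}_j$. For these curves, "simple" means simple among the symmetric modes.

A ZGV point on a simple curve has *order* $p\ge2$ if the $p$-th derivative is the first that does not vanish there. For problem (1), this is the algebraic multiplicity of the wavenumber at the ZGV frequency.

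**Theorem 2.1.** *Let $m\ge3$, and let $0\le f_1\le\dots\le f_m$ be continuous even functions on $\mathbb R^2$ with $f_3(0)=0$. Let $\mathcal D$ be a closed disc centered at $0$. Let $K\subset\mathcal D$ be a compact set, possibly empty, near which the $f_j$ are smooth and $0<f_1<\dots<f_m$. Let $K_0\subset K$ be finite. For every $r\in\mathbb N$ and $\varepsilon>0$, there is a laminate such that, for $j=1,\dots,m$:*

1. *$|\omega_j-f_j|<\varepsilon$ and $\omega_{m+1}>1/\varepsilon$ on $\mathcal D$;*
2. *on $K$, the frequency $\omega_j$ is simple, and all derivatives of $\omega_j-f_j$ of orders $0,\dots,r$ have modulus less than $\varepsilon$;*
3. *these derivatives vanish on $K_0$.*

The conditions in the first sentence hold for every laminate and survive locally uniform limits. They therefore characterize the closure of the set of tuples $(\omega_1,\dots,\omega_m)$.

No such statement is possible for a fixed material, because $|\omega'|\le c_{\rm l}$. The *shape* of a curve, however, remains free.

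**Theorem 2.2.** *Fix an isotropic material with $\nu\ne0$ and a frequency $\omega_0>0$. Let $I=[k_a,k_b]$, where $0<k_a<k_b$, contain neither $\omega_0/(2c_{\rm t})$ nor $\omega_0/c_{\rm b}$. Let $f\in C^\infty(I)$ be real, let $K_0\subset I$ be finite, and let $r\in\mathbb N$, $\varepsilon>0$.*

*Then there are a simply connected polygon $\Gamma$, invariant under $z\mapsto -z$, an index $j$ and a number $\eta\in(0,\varepsilon)$ such that $\omega_j^{\rm s}$ is simple on $I$ and*
$$\omega^{\rm s}_j=\omega_0+\eta\,\tilde f,\qquad \|\tilde f-f\|_{C^r(I)}<\varepsilon .$$
*Moreover, the derivatives of $\tilde f-f$ of orders $0,\dots,r$ vanish on $K_0$.*

The theorem concerns the full three-dimensional equations. Its hypothesis on the material cannot be removed.

**Proposition 2.3.** *Let $\nu=0$. For every cross-section, a simple dispersion curve satisfies $\omega'(k)>0$ wherever $0<\omega<2c_{\rm t}k$. The same holds for simple curves of symmetric modes.*

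*Proof.* Normalize the density and shear modulus to one. Write $u_x=-\mathrm ip$, $v=(u_y,u_z)$ and $g=\nabla p-kv$. Then
$$a_k(u)=2k^2\|p\|^2+\|g\|^2+2\|\operatorname{sym}\nabla v\|^2.$$
For a normalized mode, $\lambda'=4k\|p\|^2-2\operatorname{Re}\langle g,v\rangle$. Testing the eigenvalue equation with $(p,0)$ gives $\langle g,\nabla p\rangle=(\lambda-2k^2)\|p\|^2$. Since $kv=\nabla p-g$, we obtain
$$\tfrac12k\lambda'=(4k^2-\lambda)\|p\|^2+\|g\|^2 .$$
For $\lambda<4k^2$ this is positive, because $p=0$ and $g=0$ would force $v=0$. ∎

The two theorems answer the questions on ZGV points from the introduction.

**Corollary 2.4.** *Let $f$ be smooth on $I=[k_a,k_b]\subset(0,\infty)$. Suppose that its critical points $k_1,\dots,k_N$ are interior and have finite orders $p_1,\dots,p_N$.*

*(a) If $f>0$, there is a laminate whose lowest curve in the $x$-direction has, over $I$, exactly the ZGV points $(k_i,f(k_i))$, with orders $p_i$. Both components of the group velocity vanish at these points.*

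*(b) If the material, $\omega_0$ and $I$ are as in Theorem 2.2, there is a bar with a simple curve of symmetric modes whose ZGV points over $I$ lie exactly at the $k_i$ and have orders $p_i$. The first of them is $(k_1,\omega_0)$.*

*Proof.* For (a), extend $f$ to a smooth nonnegative function on $[0,\infty)$ with $f(0)=0$. Apply Theorem 2.1 with $m=3$, $f_j(k)=jf(|k|)$ and $K=I\times\{0\}$. For (b), apply Theorem 2.2 to $f-f(k_1)$. In both cases, let $K_0$ be the critical set and take $r\ge\max p_i$.

For small $\varepsilon$, the $p_i$-th derivative of the curve has no zero in a fixed neighborhood of $k_i$. The derivatives of orders $1,\dots,p_i-1$ vanish at $k_i$, so by Taylor's formula $k_i$ is the only critical point there. Outside these neighborhoods, $f'$ is bounded away from zero. ∎

**Example 2.5.** The choice $f'(k)=\prod_i(k-k_i)^{p_i-1}$ gives any finite list of wavenumbers and orders. In particular, take any $k_*,\omega_*>0$ with $\omega_*/k_*\notin\{2c_{\rm t},c_{\rm b}\}$, the speeds being those of steel. For every $p\ge2$, some steel bar has a symmetric ZGV mode of order exactly $p$ at $(k_*,\omega_*)$.

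## 3 Auxiliary results

### 3.1 From approximation to interpolation

Let $f$ be the target in either theorem. Let $Jf\in\mathbb R^N$ list its derivatives of orders $0,\dots,r$ on $K_0$. For plates, we first delete one point from each pair $\pm k$ in $K_0$, which is harmless by evenness.

Choose smooth $\varphi_1,\dots,\varphi_N$ such that the $J\varphi_\alpha$ are the unit vectors. For plates, take them even and supported close to $\pm K_0$. Put
$$f^\theta=f+\sum_\alpha\theta_\alpha\varphi_\alpha,\qquad\theta\in\Theta=\{|\theta|\le\theta_0\}.$$
We fix $\theta_0>0$ so small that every $f^\theta$ satisfies the hypotheses of the theorem and $\|f^\theta-f\|_{C^r}<\varepsilon/2$.

**Lemma 3.1.** *Let $g^\theta$ be functions such that $Jg^\theta$ is continuous in $\theta$ and $|Jg^\theta-Jf^\theta|\le\theta_0$ on $\Theta$. Then $Jg^\theta=Jf$ for some $\theta\in\Theta$.*

*Proof.* The continuous map $\theta\mapsto Jf^\theta-Jg^\theta=\theta+Jf-Jg^\theta$ sends $\Theta$ into itself. It has a fixed point by Brouwer's theorem. ∎

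It thus suffices to prove the approximation statements for all $\theta$ simultaneously. In the constructions below, the number of layers and all small parameters are independent of $\theta$. The other data are continuous in $\theta$, and all limits are uniform in $\theta$. For polynomial approximation we use Bernstein polynomials, which depend linearly on the function and converge in $C^r$ uniformly on compact families. We usually suppress $\theta$ in the notation.

### 3.2 Transfer matrices

Both constructions use a first-order system of Stroh type (see [19]) for a displacement $u$ and a traction $t$:
$$\begin{bmatrix}u\\ t\end{bmatrix}'=\begin{bmatrix}A(k)&C\\ E(k)-\lambda\rho I&-A(k)^{\rm H}\end{bmatrix}\begin{bmatrix}u\\ t\end{bmatrix},\qquad t(0)=t(\ell)=0. \tag{2}$$
The coefficients are piecewise constant in $y$ and polynomial in the real variable $k$. The matrices $C>0$ and $E\ge0$ are Hermitian, and $\rho>0$. The transfer matrix $T=[T_{ij}]$ from $0$ to $\ell$ is a product of exponentials. The eigenvalues are the zeros of the *dispersion function*
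$$\Delta(k,\lambda)=\det T_{21}(k,\lambda).$$

We also use *ideal layers*. Their exponents are limits, as $\sigma\to0$, of the exponents of actual layers. Thus the dispersion function $\Delta_0$ of a stack containing ideal layers is the limit of dispersion functions $\Delta_\sigma$ of actual stacks, locally uniformly with all derivatives.

**Lemma 3.2.** *Let $k$ range over a compact set.*

*(a) Suppose that $\Delta_0=c(k)\det(H(k)-\lambda M(k))$, where $c$ has no zeros and $H$, $M>0$ are continuous Hermitian $n\times n$ matrices. Then the first $n$ eigenvalues of the actual stacks converge uniformly to those of the pencil $(H,M)$, and $\lambda_{n+1}\to\infty$ uniformly.*

*(b) Suppose that $\lambda_*(k)$ is a continuous branch of simple real zeros of $\Delta_0(k,\cdot)$. Then, for small $\sigma$, the actual stack has a simple eigenvalue that converges to $\lambda_*$ with all derivatives in $k$.*

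*Proof.* We first show that, for an actual stack, the order of a zero of $\Delta(k,\cdot)$ equals the multiplicity of the eigenvalue. Let $(u,t)$ be a mode at $\lambda$. Let $(\tilde u,\tilde t)$ solve the differential equation at $\tilde\lambda$ with initial value $(x,0)$. Integrating $(u^{\rm H}\tilde t-t^{\rm H}\tilde u)'$ gives
$$u(\ell)^{\rm H}\,T_{21}(\tilde\lambda)\,x=-(\tilde\lambda-\lambda)\int_0^\ell\rho\,u^{\rm H}\tilde u\,dy .$$
Hence $u(\ell)^{\rm H}T_{21}(\lambda)=0$ and $u(\ell)^{\rm H}\partial_\lambda T_{21}(\lambda)u(0)\neq0$. The equation $T_{21}x+\partial_\lambda T_{21}u(0)=0$ therefore has no solution. All Jordan chains of $T_{21}$ have length one, so the order of the zero is $\dim\operatorname{Ker}T_{21}(\lambda)$.

Part (a) now follows from Rouché's theorem, and part (b) from Rouché's theorem and the implicit function theorem. ∎

## 4 Multi-layered plates

### 4.1 Ideal layers

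Write $u=(v,w)$ with $v=(u_x,u_z)$ and $w=u_y$. Put $\xi=\mathrm ik$ and $\Pi=\operatorname{diag}(1,1,0)$. A dot denotes the bilinear product. The in-plane and transverse strains are
$$e=\operatorname{sym}(\xi\otimes v),\qquad g=(v'+\xi w,\;w').$$
By completing the square, the positive definite stiffness tensors correspond exactly to the energy densities
$$\mathcal E(e)+(g-Be)^{\rm H}C^{-1}(g-Be).$$
Here $\mathcal E$ is a positive definite form with real coefficients on symmetric $2\times2$ matrices, $C$ is a real positive definite $3\times3$ matrix, and $B$ is an *arbitrary* real linear map. With $t=C^{-1}(g-Be)$, the equations of motion take the form (2), where
$$Au=Be-(\xi w,0),\qquad u^{\rm H}E(k)u=\mathcal E(e).$$

For a layer of thickness $d$, we absorb the factor $d$ into $B,C,\mathcal E,\rho$. Its transfer matrix is then the exponential of the matrix in (2), with $Au=Be-d(\xi w,0)$.

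An ideal layer has the same form, but we require only $d,\rho\ge0$ and $C,\mathcal E\ge0$. It is the limit of the actual layers $(d+\sigma,B,C+\sigma I,\mathcal E+\sigma|\cdot|^2,\rho+\sigma)$.

We call stacks with the transfer matrices
$$\begin{bmatrix}I&C\\0&I\end{bmatrix},\qquad\begin{bmatrix}I&0\\-\lambda M&I\end{bmatrix},\qquad\begin{bmatrix}I&0\\E&I\end{bmatrix},\qquad\begin{bmatrix}G&0\\0&G^{-\rm H}\end{bmatrix}$$
a *spring* $C$, a *mass* $M$, a *membrane* $E$ and a *lever* $G$, respectively. Consecutive springs add, and so do consecutive masses. Let
$$S_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad S_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\text{so that}\quad|S_1\xi\cdot v|^2+|S_2\xi\cdot v|^2=|k|^2|v|^2. \tag{3}$$
Single ideal layers provide:

- every constant real spring $C\ge0$ and every mass $\rho I$;
- every positive multiple of the membrane $|k|^2\Pi$, by (3);
- the *spacer*, which has $d=1$ and is the lever $(v,w)\mapsto(v-\xi w,w)$;
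- the levers $\exp A$ with $Au=(S\xi\cdot v)\,b$, for any real symmetric $S$ and any $b\in\mathbb R^3$.

For a vector function $a(k)\in\mathbb C^2$, let $L_a(v,w)=(v,\,w+a\cdot v)$. The next lemma shows that stacking produces dependence on $k$ of arbitrary polynomial degree.

**Lemma 4.1.** *Let $a$ be a finite sum of terms $p(\xi)S\xi$, with $p$ a real polynomial and $S$ real symmetric. Then the lever $L_a$ is a finite stack of ideal layers. For bounded degree, the number of layers can be fixed and their parameters chosen continuously in $a$.*

*Proof.* Let $V$ be the set of those $a$ for which $L_{sa}$, $s\in\mathbb R$, is a stack of fixed length depending continuously on $s$. Since $L_aL_{\tilde a}=L_{a+\tilde a}$, it is a real vector space. The choice $b=(0,0,s)$ shows that $S\xi\in V$.

Let $0\neq n\in\mathbb R^2$, and let $n^\perp$ be its rotation by a right angle. For $S=nn^{\rm T}$ and $b=\pm(n^\perp,0)$ we have $A^2=0$. This gives the levers
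$$G^{\pm1}(v,w)=\big(v\pm(n\cdot\xi)(n\cdot v)\,n^\perp,\;w\big).$$
They satisfy $G^{-1}L_aG=L_{a+\tilde a}$ with $\tilde a=(a\cdot n^\perp)\,nn^{\rm T}\xi$. Hence $a\in V$ implies $\tilde a\in V$.

Suppose that $p(\xi)S\xi\in V$ for all $S$. Given $c\in\mathbb R^2$, choose a symmetric $S$ with $Sn^\perp=c$. It follows that $p(\xi)(c\cdot\xi)\,nn^{\rm T}\xi\in V$. The matrices $nn^{\rm T}$ span the symmetric matrices, so induction on the degree proves the first claim. The second follows by expanding $a$ in a fixed basis. ∎

**Lemma 4.2.** *Let $q,q_1,q_2$ be even real polynomials in $k$, and let $\gamma,\kappa>0$. The spring $\operatorname{diag}(\gamma,\gamma,q^2)$ and the mass*
$$M_\kappa=I+\kappa^{-1}\operatorname{diag}\big(q_1^2\,kk^{\rm T}+q_2^2|k|^2I_2,\;0\big) \tag{4}$$
*are finite stacks of ideal layers.*

*Proof.* An even real polynomial in $k$ is a real polynomial in $\xi$. Placing a spring $C$ between the levers $G^{-1}$ and $G$ produces the spring $GCG^{\rm H}$. Placing a mass $\rho I$ between $G$ and $G^{-1}$ produces the mass $\rho\,G^{\rm H}G$.

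Write $q-q(0)=\xi_1p_1(\xi)+\xi_2p_2(\xi)$, with $p_1,p_2$ depending linearly on $q$. Put $a=\gamma^{-1/2}(p_1S_1\xi+p_2S_2\xi)$. For $c_\pm=(\pm\sqrt\gamma,0,q(0))$ we have $L_{\pm a}c_\pm=(\pm\sqrt\gamma,0,q)$. So the constant springs $\frac12c_\pm c_\pm^{\rm T}$, transformed by $L_{\pm a}$, add up to $\operatorname{diag}(\gamma,0,q^2)$. It remains to add the spring $\operatorname{diag}(0,\gamma,0)$.

For the mass, let $a_1,a_2,a_3$ be $q_1\xi$, $q_2S_1\xi$, $q_2S_2\xi$, each multiplied by $\sqrt{3/\kappa}$. Then
$$\frac16\sum_{i,\pm}|L_{\pm a_i}u|^2=|u|^2+\frac13\sum_i|a_i\cdot v|^2=u^{\rm H}M_\kappa u$$
by (3). ∎

### 4.2 Proof of Theorem 2.1

Let $\delta>0$ be small.

*Step 1: reduction to polynomials.* Mollify $f_j$ with a narrow, even, nonnegative kernel, and add $j$ times a small positive constant. Using an even cutoff, join the result to $f_j$ itself near $K\cup(-K)$. This gives smooth even functions $0<g_1<\dots<g_m$ that equal $f_j$ near $K$ and are as close to $f_j$ on $\mathcal D$ as we wish.

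Approximate $(g_1^{-2}-g_2^{-2})^{1/2},\,g_2^{-1},\dots,g_m^{-1}$ in $C^r(\mathcal D)$ by even polynomials $q_1,\dots,q_m$ that are positive on $\mathcal D$. Then redefine
$$g_1=(q_1^2+q_2^2)^{-1/2},\qquad g_j=1/q_j\quad(j\ge2).$$
We may assume that these functions are strictly ordered on $\mathcal D$, and that they differ from $f_j$ by less than $\delta$ on $\mathcal D$ and, with $r$ derivatives, on $K$. Since $f_3(0)=0$, we have $g_3<\delta$ on some disc $|k|\le R_1$ disjoint from $K$.

*Step 2: an ideal laminate.* Let $\gamma,\kappa,\tau>0$ and $C_j=\operatorname{diag}(\gamma,\gamma,q_j^2)$. Starting at the lower free face, stack:

1. the membrane $\gamma^{-1}|k|^2\Pi$, the spacer and the spring $C_3$;
2. the membrane $\kappa^{-1}|k|^2\Pi$ and the mass $M_\kappa$;
3. for $j=4,\dots,m$, the spring $\tau^{3-j}C_j$ and the mass $\tau^{j-3}I$.

Lemma 4.2 provides the springs and masses that depend on $k$.

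Let $R=[\,I_2\ \ \xi\,]$. Above the spacer, $t=Z_0u$ with $Z_0=\gamma^{-1}|k|^2R^{\rm H}R$. Above the spring $C_3$, we have $t=Zu$ with $Z=Z_0(I+C_3Z_0)^{-1}$. The matrix $Z$ is smooth and Hermitian, and $0\le Z\le Z_0$. For $k\ne0$,
$$Z=R^{\rm H}\big(\gamma|k|^{-2}I_2+RC_3R^{\rm H}\big)^{-1}R,\qquad RC_3R^{\rm H}=\gamma I_2+q_3^2\,kk^{\rm T}.$$
Therefore
$$Z_{33}=\big(q_3^2+\gamma|k|^{-2}+\gamma|k|^{-4}\big)^{-1}\le g_3^2. \tag{5}$$

Let $u_3,\dots,u_m\in\mathbb C^3$ be the displacements of the masses. Define a block tridiagonal pencil $(H,M)$ by the two forms
$$u_3^{\rm H}\big(Z+\kappa^{-1}|k|^2\Pi\big)u_3+\sum_{j=4}^m\tau^{j-3}(u_j-u_{j-1})^{\rm H}C_j^{-1}(u_j-u_{j-1}),$$
$$u_3^{\rm H}M_\kappa u_3+\sum_{j=4}^m\tau^{j-3}|u_j|^2 .$$
Block Gaussian elimination, starting with $u_3$, reproduces the transfer matrix recursion and gives
$$\Delta_0=\det(I+C_3Z_0)\,\prod_{j=4}^m\det(\tau^{3-j}C_j)\;\det(H-\lambda M). \tag{6}$$
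The factors in front of the last determinant are positive on $\mathcal D$.

Substitute $u_j=\tau^{(3-j)/2}x_j$. As $\tau\to0$, the pencil converges with all derivatives to the direct sum of
$$\big(Z+\kappa^{-1}|k|^2\Pi,\;M_\kappa\big) \tag{7}$$
and the pencils $(C_j^{-1},I)$, $j\ge4$. The latter have the eigenvalues $g_j^2,\gamma^{-1},\gamma^{-1}$.

*Step 3: choice of the parameters.* First fix $\gamma$ so small that $\gamma^{-1/2}>1+\max(1/\varepsilon,\max_{\mathcal D}g_m)$. By (5), we may also require that $\sqrt{Z_{33}}$ exceeds $g_2$ and is within $\delta$ of $g_3$, with $r$ derivatives, on $\mathcal D\cap\{|k|\ge R_1\}$.

Next choose $R_2\in(0,R_1)$ such that $Z_0\le\delta^2I$ for $|k|\le R_2$. We have $M_\kappa\ge I$ and $M_\kappa\ge\kappa^{-1}q_2^2|k|^2\Pi$. So on this disc, for every $\kappa$, the eigenvalues of (7) are at most $\delta^2+g_2^2\le2\delta^2$.

For $|k|\ge R_2$, substitute $v=\sqrt\kappa\,\tilde v$ in (7). As $\kappa\to0$, this pencil converges with all derivatives to
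$$\Big(\operatorname{diag}\big(|k|^2I_2,\,Z_{33}\big),\ \operatorname{diag}\big(q_1^2kk^{\rm T}+q_2^2|k|^2I_2,\,1\big)\Big),$$
whose eigenvalues are $g_1^2,\ g_2^2,\ Z_{33}$. On $R_2\le|k|\le R_1$, all three lie in $[0,\delta^2]$. Thus, for small $\kappa$, the three frequencies of (7) are within $2\delta$ of $g_1,g_2,g_3$ on all of $\mathcal D$. On $K$ they are simple, and the same estimate holds with $r$ derivatives.

Now fix $\tau$ small. Sorting does not increase the maximum distance between two lists. Hence the $m$ lowest frequencies of $(H,M)$ are within $3\delta$ of $g_1,\dots,g_m$ on $\mathcal D$, and the others exceed $1/\varepsilon$. On $K$, the $m$ lowest are simple and the estimate holds with $r$ derivatives.

Finally, (6) and Lemma 3.2 give an actual laminate with the same properties, with $4\delta$ in place of $3\delta$. Since $\delta$ is arbitrary, statements 1 and 2 follow. The parameter $\theta$ enters only through the coefficients of the $q_j$, so the layers depend continuously on it by Lemma 4.1. Lemma 3.1 gives statement 3. ∎

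## 5 Bars of a single material

The levers of Section 4 rely on anisotropy. In an isotropic bar we use Poisson's effect instead. Across a narrow piece of the cross-section this effect is only of second order in the width, so it must be isolated and accumulated.

Throughout this section, the density and shear modulus are one, and $\lambda_0=\omega_0^2$. We put
$$Y=2(1+\nu),\qquad P=\frac2{1-\nu}.$$
The hypothesis on $I$ says that the two functions
$$Yk^2-\lambda_0\qquad\text{and}\qquad\chi(k):=Yk^2-\lambda_0+\frac{\lambda_0}P=\frac{1+\nu}2\,(4k^2-\lambda_0) \tag{8}$$
have no zeros on $I$.

### 5.1 Stepped strips

Consider a strip $0<y<\ell$ in plane stress, with a piecewise constant thickness $h(y)>0$. With $u_x=-\mathrm iu_1$ and $u_y=u_2$, its energy and mass are
$$\int_0^\ell h\,\big(Yk^2|u_1|^2+P|u_2'+\nu ku_1|^2+|u_1'-ku_2|^2\big)\,dy,\qquad\int_0^\ell h|u|^2\,dy. \tag{9}$$
The equations have the form (2), namely
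$$u'=Au+h^{-1}C_0t,\qquad t'=hDu-A^{\rm T}t,$$
where
$$A=k\begin{bmatrix}0&1\\-\nu&0\end{bmatrix},\qquad C_0=\operatorname{diag}(1,1/P),\qquad D=\operatorname{diag}(Yk^2-\lambda,\,-\lambda).$$

There are two ideal elements. As $\sigma\to0$, a segment of thickness $1/\sigma$ and width $\sigma m$ tends to a *mass*, which acts by $t\mapsto t+mDu$. A segment of thickness $\sigma$ and width $\sigma c$ tends to a *spring*, which acts by $u\mapsto u+S^{-1}t$. Its stiffness $S=(cC_0)^{-1}$ is any positive multiple of $\operatorname{diag}(1/P,1)$.

A *chain* is a finite sequence of segments, masses and springs, with a free left end. It is *admissible* if $T_{11}(k,\lambda_0)$ is invertible for all $k\in I$. At its right end we then have $t=Zu$, with the real symmetric *impedance* $Z=T_{21}T_{11}^{-1}$. *Scaling* a chain by $\tau>0$ means multiplying all thicknesses, masses and stiffnesses by $\tau$. This preserves $T_{11}$ and replaces $Z$ by $\tau Z$.

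Let $\mathcal Z$ be the closure in $C^r(I)$ of the impedances $Z(\cdot,\lambda_0)$ of admissible chains. Let $\mathcal F$ be the closure of the scalar functions $Z_{22}(\cdot,\lambda_0)+b$, where $b$ is a real constant. The set $\mathcal F$ contains $0$, from the empty chain. It is invariant under adding constants and multiplying by positive numbers.

As agreed in Section 3.1, these definitions are applied to families. The closures are taken in $C(\Theta;C^r(I))$. The constants $b$ and the spring stiffnesses may depend continuously on $\theta$, while all other data of a chain are independent of $\theta$.

### 5.2 Synthesis of an impedance

In this subsection, $\lambda=\lambda_0$. We first show that a tuned resonator isolates the entry $Z_{22}$.

**Lemma 5.1.** *If $a\in\mathcal F$ has no zeros, then $\operatorname{diag}(0,-1/a)$ and $\operatorname{diag}(0,a)$ belong to $\mathcal Z$.*

*Proof.* For the first claim, closedness lets us assume that $a=Z_{22}+b$ for an admissible chain. Scale this chain by $\tau$. Append a unit mass and then a spring of stiffness $S=(\lambda_0+\tau b)\operatorname{diag}(1/P,1)$. Put
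$$X=S+D+\tau Z=\begin{bmatrix}\chi+O(\tau)&O(\tau)\\O(\tau)&\tau a\end{bmatrix}.$$
The block $T_{11}$ is multiplied by $S^{-1}X$, and $\det X=\tau(\chi a+O(\tau))$. By (8), the new chain is admissible for small $\tau$. Its impedance is
$$(D+\tau Z)X^{-1}S=S-SX^{-1}S.$$
Since $\tau X^{-1}\to\operatorname{diag}(0,1/a)$ in $C^r(I)$, scaling the new chain by $\tau/\lambda_0^2$ gives impedances that converge to $\operatorname{diag}(0,-1/a)$.

In particular, $-1/a\in\mathcal F$. Applying the first claim to this function proves the second. ∎

A real Möbius map of positive determinant is either increasing and affine, or has the form $a\mapsto b_1-c/(a+b_2)$ with $c>0$. Such a map therefore sends $a\in\mathcal F$ into $\mathcal F$ whenever its pole lies outside the range of $a$.

The next lemma is the central step.

**Lemma 5.2.** *If $a\in\mathcal F$, then $\mathrm e^{-\nu k^2}a\in\mathcal F$.*

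*Proof.* All remainders are measured in $C^r(I)$ and are uniform for $a$ in a bounded subset of $C^r(I)$.

Suppose first that $a$ has no zeros, so that $\operatorname{diag}(0,a)\in\mathcal Z$. Append a segment of thickness one and small width $d$. This preserves admissibility and acts continuously on impedances, so the result $Z(d)$ lies in $\mathcal Z$. It solves the Riccati equation
$$Z'=D-A^{\rm T}Z-ZA-ZC_0Z,\qquad Z(0)=\operatorname{diag}(0,a).$$
Two of its components are
$$Z_{12}'=k(\nu Z_{22}-Z_{11})-Z_{12}\,(Z_{11}+Z_{22}/P),$$
$$Z_{22}'=-\lambda_0-Z_{22}^2/P-2kZ_{12}-Z_{12}^2 .$$
Thus $Z_{12}(0)=0$ and $Z_{12}'(0)=\nu ka$.

Let $\phi_d$ be the flow of the scalar equation $\dot a=-\lambda_0-a^2/P$. It is a Möbius map of positive determinant, close to the identity and *independent of $k$*. Comparing Taylor expansions in $d$ gives
$$Z_{22}(d)=\phi_d(a)-\nu k^2d^2a+O(d^3).$$
The remainder is uniform because the solution is a smooth function of $d$, $k$ and the initial value. For small $d$, the pole of $\phi_{-d}$ lies outside the range of $Z_{22}(d)$. Hence
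$$\Psi_d(a):=\phi_{-d}\big(Z_{22}(d)\big)=(1-\nu k^2d^2)\,a+O(d^3)\quad\text{belongs to }\mathcal F. \tag{10}$$

Now let $a\in\mathcal F$ be arbitrary, and choose a constant $b$ with $|a|\le b-1$. Then $a+b$ is positive, and $\Psi_d(a+b)-2b$ is negative for small $d$. So we can apply (10) twice:
$$\Phi_d(a):=\Psi_d\big(\Psi_d(a+b)-2b\big)+b\in\mathcal F.$$
For $x=1-\nu k^2d^2$ we have $x(x(a+b)-2b)+b=x^2a+b(1-x)^2$. Consequently,
$$\Phi_d(a)=\mathrm e^{-2\nu k^2d^2}a+O(d^3).$$

Finally, take $d=(2N)^{-1/2}$, and put $a_0=a$ and $a_{n+1}=\Phi_d(a_n)$. Here we use a single $b$ that works for all functions within distance one of the bounded set $\{\mathrm e^{-s\nu k^2}a:0\le s\le1\}$. The multipliers $\mathrm e^{-s\nu k^2}$ are uniformly bounded on $C^r(I)$. Summing the local errors gives, by induction on $n\le N$,
$$\|a_n-\mathrm e^{-(n/N)\nu k^2}a\|_{C^r}\le c\,nd^3\le c\,d/2,$$
with $c$ independent of $n$ and $N$. For large $N$ this bound is less than one, which justifies the induction. Thus $a_N\to\mathrm e^{-\nu k^2}a$, and the limit lies in the closed set $\mathcal F$. ∎

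**Proposition 5.3.** *If $\nu\neq0$, then $\mathcal F=C^r(I)$.*

*Proof.* Let $x(k)=\mathrm e^{-\nu k^2}$. The set $\mathcal F$ contains the constants and is invariant under $a\mapsto xa+b$. By Horner's scheme, it contains every real polynomial in $x$. Since $\nu\ne0$ and $k>0$, the function $x$ is a diffeomorphism of $I$ onto an interval. These polynomials are therefore dense in $C^r(I)$. ∎

### 5.3 Proof of Theorem 2.2

By Proposition 5.3, there are an admissible chain and a constant $b$ such that $a=Z_{22}(\cdot,\lambda_0)+b$ is as close to $f$ in $C^r(I)$ as we wish. The block $T_{11}$ of this chain remains invertible, and $Z(k,\lambda)$ is analytic, for $\lambda$ near $\lambda_0$.

Scale the chain by $\tau$. Append a unit mass, a spring of stiffness
$$S=\tfrac12\big(\lambda_0+\tfrac12\tau b\big)\operatorname{diag}(1/P,1),$$
and a second unit mass, leaving the right end free. Multiplying the transfer matrices gives $\Delta_0=\det F\,\det T_{11}$, where
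$$F=D(2I+S^{-1}D)+\tau(I+DS^{-1})Z .$$
At $\tau=0$ and $\lambda=\lambda_0$, the entry $F_{11}$ equals $2P(Yk^2-\lambda_0)\chi/\lambda_0$, which is nonzero by (8). The off-diagonal entries are $O(\tau)$, and
$$F_{22}=2(\lambda-\lambda_0)-\tau a+O\big(\tau^2+|\lambda-\lambda_0|^2\big).$$
By the implicit function theorem, $\Delta_0$ has a simple zero $\lambda_*(k)=\lambda_0+\frac12\tau a(k)+O(\tau^2)$, with the remainder measured in $C^r(I)$. For $\eta=\tau/(4\omega_0)$, this reads
$$\sqrt{\lambda_*}=\omega_0+\eta\,\big(a+O(\tau)\big). \tag{11}$$

Fix a small $\tau$. By Lemma 3.2(b), an actual stepped strip has a simple eigenvalue that is as close to $\lambda_*$ in $C^r(I)$ as we wish. Its index $j$ is constant on the connected set $I\times\Theta$. The thicknesses of the strip are independent of $\theta$, and its widths are positive and continuous in $\theta$.

Lemma A.1 in the appendix now gives a polygon $\Gamma$ for which $(\omega_j^{\rm s})^2$ is simple and as close to this eigenvalue in $C^r(I)$ as we wish. The last two approximations are made after $\eta$ is fixed. By (11), the function $\tilde f=(\omega_j^{\rm s}-\omega_0)/\eta$ is therefore arbitrarily close to $f$. It depends continuously on $\theta$, and Lemma 3.1 gives equality of the derivatives on $K_0$. ∎

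## 6 Possible generalizations

The forms (9) also describe Lamb waves in a plate of isotropic layers with density and shear modulus $h(y)$ and Poisson's ratio $\nu/(1+\nu)$. For uniform strips this correspondence is classical, see [14]. Apart from the final use of Lemma A.1, Section 5 needs only $-1<\nu<1$ and $\nu\ne0$. So the conclusion of Theorem 2.2 also holds for Lamb waves in laminates of isotropic layers with any common nonzero Poisson's ratio and unrestricted impedance contrast, on intervals where the functions (8) do not vanish.

The layers in Theorem 2.1 are strongly anisotropic. By Milton and Cherkaev [16], their stiffness tensors can be approached by composites of a very stiff and a very soft isotropic phase. We have not determined what is attainable under a fixed bound on the contrast.

For bars, we do not control the index $j$, and curves of antisymmetric modes may cross the constructed curve. We also leave open whether the two exceptional wavenumbers are a true obstruction when $\nu\neq0$.

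## 7 Conclusion

Up to arbitrarily small errors on bounded sets of wave vectors, the lowest dispersion surfaces of free anisotropic laminates are restricted only by continuity, ordering, reciprocity and the three rigid translations. For one isotropic material with $\nu\ne0$, geometry alone approximates every shape of a curve of symmetric modes, at small amplitude and away from two wavenumbers.

In neither class is there a universal bound on the order of a ZGV point or on the number of ZGV points on one curve, and there is no positive lower bound on their separation. A method that is to find all ZGV points of such structures must obtain this information from the particular waveguide.

## Appendix A. The thin-bar limit

For a stepped strip and $s>0$, let $\Gamma_s$ be the interior of the set $\{0<y<\ell,\ |z|<s\,h(y)/2\}$. It is a simply connected Lipschitz polygon. The next lemma uses the standard scaling of plate theory (compare [3]). We include a proof because the thickness is discontinuous and we need derivatives in $k$.

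**Lemma A.1.** *Let the thicknesses of the strip be fixed, and let its widths be positive and continuous in $\theta\in\Theta$. Let $\lambda_j$ be the eigenvalues of (9), and let $\lambda_{j,s}$ be those of the symmetric modes of the bar with cross-section $\Gamma_s$. Then $\lambda_{j,s}\to\lambda_j$ uniformly on $I\times\Theta$ as $s\to0$.*

*If $\lambda_j$ is simple on $I\times\Theta$, then so is $\lambda_{j,s}$ for small $s$. In this case $\lambda_{j,s}\in C^r(I)$ depends continuously on $\theta$ and converges in $C^r(I)$, uniformly in $\theta$.*

*Proof.* Put $z=s\zeta$ and $U=(u_x,u_y,su_z)$, which is a field on $\Gamma_1$. Let $e_{ij}(U)$ be its strains, with $\partial_x=\mathrm ik$. For $\alpha,\beta\in\{x,y\}$, the physical strains are
$$e_{\alpha\beta}(U),\qquad s^{-1}e_{\alpha\zeta}(U),\qquad s^{-2}e_{\zeta\zeta}(U).$$
The integrand of the mass form is $|U_x|^2+|U_y|^2+s^{-2}|U_\zeta|^2$.

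For given in-plane strains, the energy density is smallest when the transverse shears vanish and the normal strain equals $-\frac\nu{1-\nu}(e_{xx}+e_{yy})$. The minimum is the plane-stress density in (9). To prove uniform convergence, we consider sequences $s\to0$, $k_s\to k$, at first with $\theta$ fixed.

*Upper bound.* For $u$ in the span of the first $j$ modes of (9), take $U=(-\mathrm iu_1,u_2,s^2\zeta\psi)$. Here $\psi(y)$ is smooth, depends linearly on $u$, and approximates the optimal normal strain in $L^2$. The physical transverse shears are $O(s)$, the normal strain is $\psi$, and the additional mass is $O(s^2)$. The approximation by $\psi$ can be arbitrarily good, so the min–max principle gives $\limsup\lambda_{j,s}(k_s)\le\lambda_j(k)$.

*Lower bound.* Take the first $j$ symmetric modes, orthonormal in the scaled mass form. Their energies are bounded, so Korn's inequality on $\Gamma_1$ bounds them in $H^1(\Gamma_1)$. Since $U_\zeta$ is odd in $\zeta$,
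$$\|U_\zeta\|\le c\,\|\partial_\zeta U_\zeta\|=O(s^2),$$
and its contribution to the mass tends to zero.

Along a subsequence, the modes converge weakly in $H^1$ and strongly in $L^2$. Each limit has $U_\zeta=0$ and $e_{\alpha\zeta}(U)=0$, so $U_x$ and $U_y$ are independent of $\zeta$. They belong to $H^1(0,\ell)$, because $\Gamma_1$ contains a rectangle of full width. The limits are orthonormal for the mass in (9). By weak lower semicontinuity of the plane-stress energy, the Rayleigh quotient on their span is at most $\liminf\lambda_{j,s}(k_s)$. Hence $\lambda_j(k)\le\liminf\lambda_{j,s}(k_s)$.

If also $\theta_s\to\theta$, we identify the scaled cross-sections by piecewise linear changes of $y$ with slopes tending to one. This changes $e(U)$ by $o(1)\|\nabla U\|$, so the Korn constants stay bounded and both arguments apply. The same change of variables shows that $\lambda_{j,s}$ is continuous in $(k,\theta)$ for fixed $s$.

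*Derivatives.* The strain is affine in $k$, so $a_{k+\delta}=a_k+\delta a^{(1)}_k+\delta^2a^{(2)}$. By the Cauchy–Schwarz inequality,
$$0\le a^{(2)}(u)\le c_{\rm l}^2\|u\|^2,\qquad|a^{(1)}_k(u)|\le a_k(u)+c_{\rm l}^2\|u\|^2 .$$
These bounds do not depend on the cross-section.

If $\lambda_j$ is simple, the first part shows that $\lambda_{j,s}$ is bounded and separated from its neighbors by a fixed gap for small $s$. We apply perturbation theory for holomorphic families of forms [11, Ch. VII, §4]. It extends $\lambda_{j,s}$ holomorphically to a complex disc about each $k\in I$, with a radius and a bound independent of $s$, $k$ and $\theta$. By Vitali's theorem, convergence on $I$ implies convergence of all derivatives. This applies both as $s\to0$ and as $\theta$ varies with $s$ fixed. ∎
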